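\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\Lm}{L_{\mathrm{marg}}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\sfall}{\operatorname{sf}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Obs}{\operatorname{Obs}}

\title{Sharp Label-Free Calibration Certificates\\ for Arbitrary Laws at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
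The answers of a predictor to logically related questions can prove it miscalibrated before any
label is seen. Kato's information-restricted minimax theorem determines how much they prove when
their law is known and has finite support. We remove both conditions. The minimax identity holds,
with both optima attained, for every law and every information restriction. From $T$ unlabelled
items, its value can be certified up to the Rademacher complexity of the stakes allowed on a single
question, whatever the number of questions and of possible worlds. Our main result is that this loss
is necessary. For every convex symmetric class of stakes containing two fixed affine functions,
there is a logical structure on which no test detects a violation smaller than a universal multiple
of the complexity of the class on answers in $[1/4,3/4]$. Up to logarithmic factors, the same holds
on every fixed structure that has a logical constraint. For $H$-Lipschitz stakes, $H\ge1$, the
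optimal worst-case shortfall at level $\alpha$ is therefore of order
$\min\{1,\sqrt{(H+\log(1/\alpha))/T}\}$, where the earlier guarantee was of order $(H/T)^{1/3}$.
We also give an anytime-valid certificate that approaches the exact marginal bound under every law.
The lower bound turns a majorising measure for the stakes into a layered random code, from which the
logical structure is built.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A language model or a zero-shot classifier can be asked several yes/no questions about one document,
and it returns a probability for each. If it gives $0.7$ on average to ``this is a complaint'' and
$0.5$ on average to ``this is not a complaint'', the two answers cannot both match frequencies. An
auditor can conclude this without labelling a single document. Less obvious conflicts lie in the
joint distribution of the answers, and finding them is an optimisation problem.

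\citet{kato2026} solves this problem with a minimax theorem. For a finitely supported law of the
answers, the smallest calibration residual that any labels could produce equals the best expected
profit of a bettor who has limited information and always meets the least favourable outcome. Two
things separate this theorem from an audit. Answers are usually continuous, and for general laws the
identity is proved there only for Lipschitz stakes. Moreover, the auditor holds a sample and does
not know the law. Kato's certificate for $H$-Lipschitz stakes is guaranteed to come within order
$(H/T)^{1/3}$ of its target after $T$ items, once its grid is tuned, and no lower bound accompanies
it. We ask for the value of the game under an arbitrary law, and for the part of that value that
$T$ items can establish.

Section~\ref{sec:identification} answers the first question: the identity needs no condition on the
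law and holds for all convex classes of stakes (Theorem~\ref{thm:minimax}).
Section~\ref{sec:certificates} uses the label law that attains the minimum to bound the bias of the
empirical value of the game. Subtracting the bound gives a certificate (Theorem~\ref{thm:upper}).
Section~\ref{sec:lower} shows that this simple certificate cannot be improved by more than a
constant factor in the worst case over logical structures (Theorem~\ref{thm:optimal}), or by more
than logarithmic factors on any structure with a constraint (Theorem~\ref{thm:every}).

The lower bounds already apply to deciding whether the sharp bound is zero. With labels, that kind
of decision is comparatively cheap. Take an event and its complement, with answers on a grid of step
$1/k$, and let $T\ge k\log k$. A labelled test detects calibration errors of order
$k^{1/4}/\sqrt T$. A label-free test misses errors of order $\sqrt{k/(T\log k)}$, even among those
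that the law of the answers proves to be present.

\emph{Contributions.}
\begin{enumerate}
\item \emph{The minimax without finite support.} Theorem~\ref{thm:minimax} contains both minimax
identities of \citet{kato2026}. Its proof is a standard compactness argument.
\item \emph{Faster certificates for more targets.} The rate for Lipschitz stakes improves from
$T^{-1/3}$ to $T^{-1/2}$, with no dependence on the size of the bundle. The anytime version has a
rate for all $H$ at once and reaches the exact marginal bound in the limit.
\item \emph{Optimality for general classes of stakes.} The Rademacher complexity is a lower bound on
the cost of label-free refutation, with a universal constant and no assumption on the growth of
entropy. This is the main result, and most of the work goes into it.
\end{enumerate}

Section~\ref{sec:setup} fixes the notation. The results are stated in
Sections~\ref{sec:identification}--\ref{sec:lower} and proved in
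Appendices~\ref{app:identification}--\ref{app:lower}. Earlier work and the origin of the tools are
the subject of Section~\ref{sec:related}, and Section~\ref{sec:limitations} lists what remains open.

\section{Setup}
\label{sec:setup}

\emph{Bundles and worlds.} We use the model of \citet{kato2026}. A \emph{structure}
$\sS=(m,\cZ,w)$ consists of a number $m$ of questions, a nonempty set $\cZ\subseteq\{0,1\}^m$ of
\emph{worlds}, and weights $w_i>0$ with sum one. It is \emph{constrained} if $\cZ$ is not a product
of subsets of $\{0,1\}$. The \emph{bundle} of answers $F\in[0,1]^m$ has law $P_F$, and the vector of
outcomes $Z\in\cZ$ is hidden. A \emph{compatible label law} is a law of $(F,Z)$ with first marginal
$P_F$; these form the set $\mathcal P(P_F)$. The auditor sees i.i.d.\ bundles
$F^{(1)},F^{(2)},\dots$, called \emph{items}, and $\hat P_T$ is the empirical law of the first $T$.

\emph{Stakes and residuals.} For each $i$ let $\cG_i$ be a convex set of Borel functions
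$[0,1]^m\to[-1,1]$ that contains $0$, and let $\cU=\prod_i\cG_i$. Define
\[
 \Gamma_{\cU}(P)=\sum_i w_i\sup_{g\in\cG_i}\E_P[g(F)(F_i-Z_i)],\qquad
 d_u(f)=\min_{z\in\cZ}\sum_i w_iu_i(f)(f_i-z_i),
\]
and $L_{\cU}(P_F)=\sup_{u\in\cU}\E\,d_u(F)$. Thus $\Gamma_{\cU}$ is a calibration residual, and
$L_{\cU}$ is the profit that a bettor can guarantee without labels. We have $|d_u|\le1$ and
\begin{equation}
 |d_u(f)-d_{u'}(f)|\le\sum_iw_i|u_i(f)-u'_i(f)|. \label{eq:lip}
\end{equation}
If $\cG_i$ consists of all stakes measurable for a $\sigma$-algebra
$\mathcal H_i\subseteq\sigma(F)$, then $\Gamma_{\cU}$ is the information-restricted residual
$\Gamma_{\mathcal H}=\sum_iw_i\E|\E[F_i-Z_i\mid\mathcal H_i]|$. For $\mathcal H_i=\sigma(F_i)$ it is
the marginal calibration error $\Theta_w$, and we put $\Lm=\inf_{P\in\mathcal P(P_F)}\Theta_w(P)$.
For stakes that are $H$-Lipschitz functions of their own answer we write $L_H$ for $L_{\cU}$.

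\emph{Complexity.} With independent uniform signs $\sigma_t$, the Rademacher complexity of a class
$\cG$ on a set $\mathcal X$ is
\[
 R_T(\cG;\mathcal X)=\sup_{x_1,\dots,x_T\in\mathcal X}\ \E\sup_{g\in\cG}\frac1T\sum_{t=1}^T
 \sigma_tg(x_t).
\]
Points $x_1,\dots,x_k$ are \emph{$\gamma$-shattered}, for $\gamma>0$, if the vectors
$(g(x_a))_{a\le k}$, $g\in\cG$, cover $[-\gamma,\gamma]^k$. A class is \emph{separable} if it has a
countable subclass that approximates each member arbitrarily well on each finite set. This only
ensures measurability, and even the class of all Borel stakes has it. Logarithms are natural, and
$c,C$ denote positive universal constants that may change from line to line.

\section{What Is Refutable Under an Arbitrary Law}
\label{sec:identification}

With finite support, the label laws form a polytope and linear programming duality applies. In
general they form a weakly compact set of conditional probabilities, and that suffices. The proofs
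are in Appendix~\ref{app:identification}.

\begin{theorem}[Minimax for every law]
\label{thm:minimax}
For every structure, every law $P_F$ and every $\cU$ as above,
\[
 \min_{P\in\mathcal P(P_F)}\Gamma_{\cU}(P)=\sup_{u\in\cU}\E\,d_u(F).
\]
The minimum is attained, and so is the supremum if each $\cG_i$ is closed in $L^2(P_F)$. In
particular, the identity holds for $\Gamma_{\mathcal H}$ with both sides attained, for arbitrary
$\sigma$-algebras $\mathcal H_i\subseteq\sigma(F)$.
\end{theorem}

\begin{corollary}[The marginal and joint stages]
\label{cor:stages}
For every law, $L_H\uparrow\Lm$ as $H\to\infty$, and the least joint residual
($\mathcal H_i=\sigma(F)$) is $\E\min_{y\in\operatorname{conv}\cZ}\sum_iw_i|F_i-y_i|$.
\end{corollary}

For general laws, \citet[Section~4]{kato2026} shows that $L_H$ and $\Lm$ vanish together when
$H>0$. The corollary says that Lipschitz stakes also recover the size of $\Lm$.

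\section{Certificates from the Empirical Law}
\label{sec:certificates}

The empirical value $L_{\cU}(\hat P_T)$ is too large on average, because its stakes are fitted to
the sample. The minimum over worlds couples all $m$ stakes, which makes the excess awkward to bound
directly. Theorem~\ref{thm:minimax} removes the coupling: once the items are settled with the
optimal label law of the population, the profit is a sum of $m$ separate terms. The proofs are in
Appendix~\ref{app:certificates}. Throughout, $a_T=\sqrt{2\log(2/\alpha)/T}$.

\begin{theorem}[Corrected empirical value]
\label{thm:upper}
Let the classes $\cG_i$ be separable, let $F\in\mathcal X$ almost surely, and let
$B\ge\sum_iw_iR_T(\cG_i;\mathcal X)$. Then
\[
 0\le\E L_{\cU}(\hat P_T)-L_{\cU}(P_F)\le2B .
\]
For $\underline L_T=\max\{0,L_{\cU}(\hat P_T)-2B-a_T\}$, each of the inequalities
\[
 L_{\cU}(P_F)-2B-2a_T\ \le\ \underline L_T\ \le\ L_{\cU}(P_F)
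\]
fails with probability at most $\alpha/2$. One may take $B=\sqrt{(1+H)/T}$ for $L_H$, and
$B=\sqrt{k/T}$ for $\Lm$ when each answer has at most $k$ possible values.
\end{theorem}

In both examples the empirical value is a finite linear program. For comparison, the certificate of
\citet[Section~5]{kato2026} with $G$ uniform nodes has the shortfall bound
$H/(2G-2)+\sqrt{G/T}+2a_T$. For $1\le H\le T$ the best $G$ makes the first two terms of order
$(H/T)^{1/3}$. Theorem~\ref{thm:upper} replaces them by $2\sqrt{(1+H)/T}$.

\begin{corollary}[An anytime certificate for the exact marginal bound]
\label{cor:anytime}
There are statistics $\underline L^{\mathrm{any}}_t$ of the first $t$ items such that, for every
law $P_F$, with probability at least $1-\alpha$, for all $t\ge1$,
\[
 \sup_{H\ge0}\Biggl\{L_H-C\sqrt{\frac{1+H+\log(\log(3t)/\alpha)}{t}}\Biggr\}
 \ \le\ \underline L^{\mathrm{any}}_t\ \le\ \Lm .
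\]
On this event $\underline L^{\mathrm{any}}_t\to\Lm$.
\end{corollary}

\section{The Price of Missing Labels}
\label{sec:lower}

We now show that the correction in Theorem~\ref{thm:upper} reflects a real obstacle. The lower
bounds use only stakes on a question's own answer, with the same class for all questions. The proofs
are in Appendix~\ref{app:lower}.

Let $D\subseteq[0,1]$ be a Borel set of possible answers containing $0,\frac14,\frac34,1$, and put
$D^\circ=D\cap[\frac14,\frac34]$. A class $\cG$ of Borel functions $D\to[-1,1]$ is
\emph{admissible} if it is convex, symmetric and separable, and contains the constant $1$ and
$\psi(x)=x-\frac12$. The last requirement is mild: adding $\pm1,\pm\psi$ to a symmetric class and
taking the convex hull raises $R_T$ by at most $2/\sqrt T$. Write $L_{\cG}$ for the value with
stakes $u_i(F)=g_i(F_i)$, $g_i\in\cG$, so that $L_{\cG}\le\Lm$.

Fix a structure $\sS$ and a level $\alpha\le\frac18$. Procedures may be randomised, use $T$ items,
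and must work for all laws on $D^m$.
\begin{itemize}
\item The \emph{shortfall} $\sfall_T(\sS)$ is the infimum of the $\varepsilon>0$ for which some
statistic satisfies $\Pr\{\underline L>\Lm\}\le\alpha$ and
$\Pr\{\underline L<L_{\cG}-\varepsilon\}\le\alpha$.
\item The \emph{refutation radius} $\rad_T(\sS)$ is the infimum of the $\varepsilon>0$ for which
some test of $\Lm=0$ against $L_{\cG}>\varepsilon$ has both error probabilities at most $\alpha$.
\end{itemize}
Rejecting when $\underline L>0$ shows that $\rad_T(\sS)\le\sfall_T(\sS)$.

\begin{theorem}[Finite-sample minimax]
\label{thm:optimal}
For every admissible class, every $T\ge1$ and every $0<\alpha\le\frac18$,
\[
 c\min\Biggl\{1,\,R_T(\cG;D^\circ)+\sqrt{\frac{\log(1/\alpha)}T}\Biggr\}
 \le\sup_{\sS}\rad_T(\sS)\le\sup_{\sS}\sfall_T(\sS)
 \le\min\{1,\,2R_T(\cG;D)+2a_T\}.
\]
Moreover, for every $\xi>0$ there is a structure on which the two worst-case error probabilities of
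any test of $\Lm=0$ against $L_{\cG}\ge cR_T(\cG;D^\circ)$ add up to at least $1-\xi$.
\end{theorem}

The two ends agree up to a constant whenever a constant share of the complexity of $\cG$ lies on
answers in $[\frac14,\frac34]$, as in all the examples below.

The hard bundles have two kinds of items. On ordinary items, auxiliary answers disclose the outcomes,
and the main answers have a bias given by a hidden matrix of signs. On special items the outcomes are
undisclosed, and they can cancel the bias if the logical structure allows that matrix as a world. A
sample reveals at most a small share of its entries. We choose the worlds so that nearly every
matrix is allowed, while a sparse family of matrices is far from their convex hull and yet looks
uniform on the revealed entries. A general class has complexity at many scales, and the sparse
family has one layer of coding for each.

That structure depends on $T$ and $\cG$. The next theorem shows that only logarithms depend on this
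freedom.

\begin{theorem}[One constraint suffices]
\label{thm:every}
For every constrained structure there is $c_{\sS}>0$ such that the following hold for every
admissible class and every $0<\alpha\le\frac18$.
\begin{enumerate}
\item[(i)] $\rad_T(\sS)\ge c_{\sS}\min\{1,\sqrt{\log(1/\alpha)/T}\}$.
\item[(ii)] If $k\ge2$ points of $D^\circ$ are $\gamma$-shattered and $T\ge k\log k$, then
$\rad_T(\sS)\ge c_{\sS}\,\gamma\sqrt{k/(T\log k)}$.
\item[(iii)] For $T\ge3$, $\rad_T(\sS)\ge c_{\sS}R_T(\cG;D^\circ)/\log^4T$.
\end{enumerate}
\end{theorem}

The hypothesis on $\sS$ is necessary. Without a constraint, $L_{\cG}$ and $\Lm$ both equal the mean
of one known bounded function of $F$ \citep[Section~4]{kato2026}, and the shortfall is $O(a_T)$ for
every class.

\begin{corollary}[Rates]
\label{cor:rates}
Let $0<\alpha\le\frac18$.
\begin{enumerate}
\item[(a)] For $L_H$ with $H\ge1$ and $D=[0,1]$, both $\sup_{\sS}\rad_T$ and $\sup_{\sS}\sfall_T$
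are within universal constant factors of $\min\{1,\sqrt{(H+\log(1/\alpha))/T}\}$.
\item[(b)] For $\Lm$ with $D=\{0,\frac1k,\dots,1\}$ and $k$ a multiple of $4$, the same holds with
$k$ in place of $H$.
\item[(c)] For $\Lm$ with $D=[0,1]$, every constrained structure has $\inf_T\rad_T(\sS)>0$.
\end{enumerate}
\end{corollary}

By (c), the convergence in Corollary~\ref{cor:anytime} cannot be made uniform over laws.

The labelled comparison in Section~\ref{sec:intro} is obtained as follows. The calibration error of
$F_i$ is the total variation distance between $(F_i,Z_i)$ and $(F_i,Z_i')$, where $Z_i'$ is a
simulated coin of bias $F_i$. On the grid of (b), closeness testing detects a distance $\varepsilon$
at a fixed level from $O(k^{2/3}\varepsilon^{-4/3}+\sqrt k\,\varepsilon^{-2})$ labelled items
\citep{chan2014}. For two questions and $T\ge k\log k$ this gives the radius $O(k^{1/4}/\sqrt T)$,
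while Theorem~\ref{thm:every}(ii) gives $\Omega(\sqrt{k/(T\log k)})$ without labels.

\section{Related Work}
\label{sec:related}

Table~\ref{tab:related} sets our results beside those of the closest work.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & \citet{kato2026} & This paper\\
\midrule
Minimax for all $\sigma$-algebras & finite support & every law\\
Shortfall for $L_H$, $1\le H\le T$, fixed level & $O((H/T)^{1/3})$ & $\Theta((H/T)^{1/2})$\\
Finite-sample classes of stakes & Lipschitz, on a grid & convex classes\\
Anytime certificate & fixed $H$ and grid, no rate & rate for all $H$, limit $\Lm$\\
Statistical lower bounds & none & every admissible class\\
\bottomrule
\end{tabular}
\caption{Guarantees for label-free calibration certificates. The order $\Theta$ is a worst case over
structures.}
\label{tab:related}
\end{table}

\emph{Coherence and calibration without labels.} The model, the residuals and the worst-world profit
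are Kato's. For one event and several agents, \citet{arieli2021} characterise the laws of posteriors
that admit a common prior, without assuming finite support; this is essentially the zero set of
Theorem~\ref{thm:minimax} in that case. \citet{kong2026} bracket the least calibration error of two
forecasters by an arbitrage value. The duality for a single bundle is due to \citet{debona2015}, and
\citet{andrews2026} measure Dutch books against language models. We know of no earlier lower bound
on the number of items needed for label-free refutation.

\emph{Testing and complexity.} With labels, smooth calibration error can be estimated at the rate
$T^{-1/2}$ \citep{blasiok2023}; that paper also brings the Laplace kernel, which we use in
Lemma~\ref{lem:complexities}, into calibration. Rademacher complexity characterises testable
learning \citep{gollakota2023} and identity testing against a class of distinguishers
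\citep{bun2026} up to a quadratic gap in the sample size. Theorem~\ref{thm:optimal} concerns a
different, composite null hypothesis, and has no such gap. \citet{blanchard2018} show, in the
Euclidean Gaussian model, that testing a convex null hypothesis can be nearly as hard as estimation.

\emph{Sources of the techniques.} Theorem~\ref{thm:upper} combines the familiar bias of empirical
optimal values \citep{mak1999} with symmetrisation and contraction \citep{ledoux1991}.
Theorem~\ref{thm:optimal} rests on the majorising measure theorem \citep{talagrand2014} and on soft
covering, which goes back to \citet{wyner1975}; see \citet{cuff2013} for superposition codes and
\citet{hou2013} for the argument by Jensen's inequality. Passing to many independent copies, and
reading chaining through mutual information, is the approach of \citet{liu2025}, and
Lemma~\ref{lem:partitions} is a nested-partition relative of the rate--distortion bound there.
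Lemma~\ref{lem:erasure} is a known inequality of Shearer type \citep[see][]{madiman2010}.
Theorem~\ref{thm:every} uses the moment-matching priors of \citet{lepski1999} and \citet{cai2011},
and the form of Elton's theorem due to \citet{mendelson2002}. Our part is
Lemma~\ref{lem:hiding}, which joins chaining to soft covering, and the two constructions of bundles.

\section{Limitations}
\label{sec:limitations}

\emph{Fixed structures.} The bound with a universal constant uses a large bundle, and we have
optimised neither its size nor the constant. For a fixed constrained structure a logarithmic gap
remains; on a grid of step $1/k$ with $T\ge k\log k$ it is a factor of order $\sqrt{\log k}$.

\emph{Extreme answers.} The lower bounds count only the complexity on $D^\circ$. They need not be
tight for a class whose complexity is concentrated near $0$ or $1$.

\emph{Scope.} The items are i.i.d., the logical structure is taken to be correct, and the linear
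programs list the worlds. We report no experiments. As with any label-free method, a coherent
predictor is never refuted, whatever its true error.

\section{Conclusion}

The duality between compatible labels and worst-world betting holds under every law of the answers.
A sample recovers its value up to the Rademacher complexity of the stakes on one question, and a
corrected empirical value achieves this. Some logical structures force that loss even on an auditor
who only wants to know whether the value is zero, and every logical constraint forces it up to
logarithms.

\appendix

\section{Proofs for Section~\ref{sec:identification}}
\label{app:identification}

We use the minimax theorem of \citet{sion1958} in the following form. If $X$ and $Y$ are convex
subsets of topological vector spaces, $X$ is compact, and $\Psi$ is affine and continuous in each
variable separately, then $\min_X\sup_Y\Psi=\sup_Y\min_X\Psi$.

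\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Through $q_z(F)=\Pr(Z=z\mid F)$, compatible label laws correspond to the elements of
\[
 \mathcal Q=\Bigl\{q\in L^2(P_F;\mathbb R^{\cZ}):q_z\ge0,\ \sum_zq_z=1\text{ almost surely}\Bigr\}.
\]
This set is convex, bounded and closed in a Hilbert space, so it is weakly compact. Put
\[
 \Psi(q,u)=\E\sum_{z\in\cZ}q_z(F)\sum_iw_iu_i(F)(F_i-z_i).
\]
It is affine and weakly continuous in $q$, and affine and $L^2$-continuous in $u$. Hence
$\min_q\sup_u\Psi=\sup_u\min_q\Psi$. Since $\cU$ is a product, $\sup_u\Psi(q,u)$ is the residual
$\Gamma_{\cU}$ of the law given by $q$. For fixed $u$ we have $\Psi(q,u)\ge\E d_u(F)$. Equality
holds when $q(f)$ is the point mass at the first world, in a fixed order, that attains $d_u(f)$, and
this choice is Borel. This proves the identity and the attainment of the minimum.

The map $u\mapsto\E d_u(F)$ is concave, and it is $L^2$-continuous by~\eqref{eq:lip}. It is
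therefore weakly upper semicontinuous. If the $\cG_i$ are closed, then $\cU$ is weakly compact and
the supremum is attained.

Finally, the $\mathcal H_i$-measurable stakes form a closed set: an $L^2$-convergent sequence has an
almost surely convergent subsequence, whose upper limit is $\mathcal H_i$-measurable. For this class
the supremum in $\Gamma_{\cU}$ is attained at the sign of $\E[F_i-Z_i\mid\mathcal H_i]$, so
$\Gamma_{\cU}=\Gamma_{\mathcal H}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stages}]
By Theorem~\ref{thm:minimax}, $\Lm$ is the maximum of $\E d_u(F)$ over Borel stakes $g_i(F_i)$.
Each $g_i$ is a limit, in $L^1$ of the law of $F_i$, of Lipschitz functions into $[-1,1]$. With
\eqref{eq:lip} this gives the first claim.

The least joint residual is the supremum of $\E d_u(F)$ over all Borel stakes. Choosing for each $f$
the best vector in a finite net of $[-1,1]^m$, and refining the net, shows that it equals
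$\E\max_{u\in[-1,1]^m}d_u(F)$. Theorem~\ref{thm:minimax} for the point mass at $f$ identifies the
inner maximum with $\min_{y\in\operatorname{conv}\cZ}\sum_iw_i|f_i-y_i|$.
\end{proof}

\section{Proofs for Section~\ref{sec:certificates}}
\label{app:certificates}

Two elementary facts are used here and in Appendix~\ref{app:lower}. First, for a bounded
$V\subseteq\mathbb R^T$ and $|r_t|\le1$,
\begin{equation}
 \E\sup_{v\in V}\sum_t\sigma_tr_tv_t\le\E\sup_{v\in V}\sum_t\sigma_tv_t, \label{eq:contraction}
\end{equation}
because the left side is convex in $r$ and equals the right side at each vertex of the cube. Second,
a sum $S$ of $n$ independent signs has $\E S^2=n$ and $\E S^4\le3n^2$, so H\"older's inequality
gives
\begin{equation}
 \sqrt{n/3}\le\E|S|\le\sqrt n. \label{eq:khintchine}
\end{equation}

\begin{lemma}[Three complexity bounds]
\label{lem:complexities}
The $H$-Lipschitz functions $[0,1]\to[-1,1]$ have $R_T\le\sqrt{(1+H)/T}$. Functions from a set of
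$k$ points to $[-1,1]$ have $R_T\le\sqrt{k/T}$. If $k$ points of $\mathcal X$ are
$\gamma$-shattered, then $R_T(\cG;\mathcal X)\ge\gamma\sqrt{\min\{k,T\}/(6T)}$.
\end{lemma}

\begin{proof}
For $H=0$ the first bound is~\eqref{eq:khintchine}. For $H>0$, give the Lipschitz functions the
inner product
\[
 \langle g,h\rangle=\tfrac12\{g(0)h(0)+g(1)h(1)\}+\frac1{2H}\int_0^1(g'h'+H^2gh).
\]
Let $e_y(x)=e^{-H|x-y|}$. For $h=e_y$ the integrand is $H(ge_y)'$ to the left of $y$ and $-H(ge_y)'$
to the right, so $\langle g,e_y\rangle=g(y)$ and $\|e_y\|=1$. A stake in the class has
$\|g\|^2\le1+H$. Hence
$\E\sup_g\sum_t\sigma_tg(x_t)\le\sqrt{1+H}\,\E\|\sum_t\sigma_te_{x_t}\|\le\sqrt{(1+H)T}$.

If the $k$ points occur $n_1,\dots,n_k$ times among the $x_t$, the expected supremum is at most
$\sum_a\sqrt{n_a}\le\sqrt{kT}$. For the lower bound, spread the $x_t$ evenly over $k'=\min\{k,T\}$
shattered points. Each occurs at least $T/(2k')$ times, and \eqref{eq:khintchine} gives an expected
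supremum of at least $\gamma k'\sqrt{T/(6k')}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By separability and~\eqref{eq:lip}, $L_{\cU}(\hat P_T)$ is unchanged if each $\cG_i$ is replaced by
its countable subclass $\cG_i^0$, so it is measurable. For each $u\in\cU$ it is at least the sample
mean of $d_u$. Taking expectations and then the supremum gives
$\E L_{\cU}(\hat P_T)\ge L_{\cU}(P_F)$.

Let $P^*$ attain the minimum in Theorem~\ref{thm:minimax}, with a Borel version $q$ of its
conditional probabilities. Put $r_i(f)=f_i-\sum_zq_z(f)z_i\in[-1,1]$. A minimum is at most an
average, so $d_u(f)\le\sum_iw_iu_i(f)r_i(f)$ for all $u$ and $f$. Writing $Qh$ for $\int h\,dQ$,
\[
 L_{\cU}(\hat P_T)\le\sum_iw_i\sup_{g\in\cG_i^0}\hat P_T(gr_i)
 \le\Gamma_{\cU}(P^*)+\sum_iw_i\sup_{g\in\cG_i^0}(\hat P_T-P_F)(gr_i).
\]
The first term is $L_{\cU}(P_F)$. By symmetrisation, the $i$th supremum has expectation at most
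$2\E\sup_gT^{-1}\sum_t\sigma_tr_i(F^{(t)})g(F^{(t)})$, which is at most $2R_T(\cG_i;\mathcal X)$
by~\eqref{eq:contraction}. This bounds the bias by $2B$.

Changing one item changes $L_{\cU}(\hat P_T)$ by at most $2/T$. By the bounded differences
inequality \citep{mcdiarmid1989}, a deviation from the mean by more than $a_T$ in a given direction
has probability at most $\exp(-Ta_T^2/2)=\alpha/2$. As $L_{\cU}\ge0$, both inequalities follow. The
values of $B$ come from Lemma~\ref{lem:complexities}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anytime}]
For integers $0\le h\le j$, form the certificate of Theorem~\ref{thm:upper} for $L_{2^h}$ from the
first $2^j$ items, at level $\alpha/\{(j+1)(j+2)(h+1)(h+2)\}$. These levels sum to at most $\alpha$,
so with probability at least $1-\alpha$ all the certificates satisfy both of their inequalities. Let
$\underline L_t^{\mathrm{any}}$ be the largest of those with $2^j\le t$. On that event it is at most
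$\Lm$.

For $H>t/2$ the claimed lower bound is negative once $C\ge2$. For $H\le t/2$, take
$j=\lfloor\log_2t\rfloor$ and the least $h\ge0$ with $2^h\ge H$. Then $h\le j$, $2^h\le1+2H$,
$2^j>t/2$ and $L_{2^h}\ge L_H$, which gives the bound. Thus
$\liminf_t\underline L_t^{\mathrm{any}}\ge L_H$ for every $H$, and Corollary~\ref{cor:stages} gives
the limit.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}
\label{app:lower}

All the lower bounds use the same principle. If a prior on the null hypothesis and a prior on the
alternative give laws of the sample at total variation distance at most $\xi$, then the two
worst-case error probabilities of any test add up to at least $1-\xi$.

\subsection{Hiding a Matrix of Signs}

For a finite $V\subseteq\mathbb R^N$ let $W(V)=\E\max_{v\in V}\langle\zeta,v\rangle$, with $\zeta$
standard Gaussian. Diameters are Euclidean, $\Ent$ is Shannon entropy and $I$ is mutual information.
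The majorising measure theorem \citep[Theorem~2.4.1]{talagrand2014} gives a universal $C_0$ and
successively finer partitions $\mathcal A_0=\{V\},\mathcal A_1,\dots$ of $V$ such that
$|\mathcal A_j|\le2^{2^j}$ and
\begin{equation}
 \sum_{j\ge0}2^{j/2}\diam A_j(v)\le M:=C_0W(V)\qquad\text{for all }v\in V, \label{eq:mm}
\end{equation}
where $A_j(v)$ is the cell of $\mathcal A_j$ containing $v$. We first re-index these partitions so
that, at each level, entropy is traded against squared diameter at one common rate.

\begin{lemma}[Balanced partitions]
\label{lem:partitions}
Let $|V|\ge2$ and let $\tilde v$ be a random element of $V$. There are successively finer partitions
$\mathcal B_0=\{V\},\dots,\mathcal B_J$, the last into singletons, and numbers $\lambda_\ell>0$ and
$0<h_1\le\dots\le h_J$, such that $\Ent(B_\ell(\tilde v))<h_\ell$ for $\ell\ge1$ and
\[
 \sum_{\ell=1}^J\frac{h_\ell}{\lambda_\ell}\le8M,\qquad
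 \sum_{\ell=1}^J\lambda_\ell\bigl(\diam B_{\ell-1}(v)\bigr)^2\le4M\quad\text{for all }v\in V.
\]
\end{lemma}

\begin{proof}
Put $\delta_j(v)=\diam A_j(v)$ and $r_j(v)=2^{j/2}/\delta_j(v)\in(0,\infty]$, which is nondecreasing
in $j$. For $\ell\ge0$ define
\[
 \lambda_\ell=2^\ell/\diam V,\qquad j_\ell(v)=\min\{j:r_j(v)\ge\lambda_\ell\},\qquad
 B_\ell(v)=A_{j_\ell(v)}(v).
\]
Whether $j_\ell(v)=j$ depends only on $A_j(v)$. So the sets $B_\ell(v)$ form a partition, on whose
cells $j_\ell$ is constant, and these partitions become finer with $\ell$. We have $j_0=0$, and
$j_\ell\ge1$ for $\ell\ge1$. As $V$ is finite, \eqref{eq:mm} forces $\delta_j=0$ for large $j$.
Choose $J$ with $\lambda_J$ above all finite values of $r_j(v)$. Then $\mathcal B_J$ consists of
singletons.

For $\ell\ge1$, give a cell of $\mathcal B_\ell$ on which $j_\ell=j$ the weight $2^{-2^{j+1}}$. The
weights sum to at most $\sum_{j\ge1}2^{-2^j}<1$, so Gibbs' inequality gives
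\[
 \Ent(B_\ell(\tilde v))\le(2\log2)\,\E2^{j_\ell(\tilde v)}<h_\ell:=2\,\E2^{j_\ell(\tilde v)}.
\]
The $h_\ell$ are nondecreasing. Now fix $v$. If $j_\ell=j$, then $\lambda_\ell\le r_j$, and
$\lambda_\ell>r_{j-1}$ when $j\ge1$. Summing geometric series over the $\ell$ with a given $j_\ell$,
\begin{gather*}
 \sum_{\ell\ge1}\frac{2^{j_\ell}}{\lambda_\ell}\le\sum_{j\ge1}\frac{2\cdot2^j}{r_{j-1}}
 =4\sum_{j\ge1}2^{(j-1)/2}\delta_{j-1}\le4M,\\
 \sum_{\ell\ge0}\lambda_\ell\delta_{j_\ell}^2\le\sum_{j:\delta_j>0}2r_j\delta_j^2\le2M.
\end{gather*}
Take expectations in the first line, and use $\lambda_\ell=2\lambda_{\ell-1}$ in the second.
\end{proof}

\begin{lemma}[Erasures]
\label{lem:erasure}
Let $\sigma$ be uniform on $\{\pm1\}^N$ and let $U$ be a function of $\sigma$. Let $S$ be an
independent random set of coordinates with $\Pr(a\in S)\le\eta$ for every $a$. Then
$Y=(S,\sigma_S)$ satisfies $I(U;Y)\le\eta\Ent(U)$.
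\end{lemma}

\begin{proof}
For a fixed set $S$, the chain rule and the independence of the signs give
\[
 I(U;\sigma_S)=\sum_{a\in S}I(U,\sigma_{S\cap\{b<a\}};\sigma_a)
 \le\sum_{a\in S}I(U,\sigma_{<a};\sigma_a)=\sum_{a\in S}I(U;\sigma_a\mid\sigma_{<a}).
\]
Averaging over $S$ gives $I(U;Y)\le\eta I(U;\sigma)=\eta\Ent(U)$.
\end{proof}

From now on the $N$ coordinates are indexed by $\mathbb Z_N$. For a map
$v\colon\{\pm1\}^N\to\mathbb R^N$ and a matrix $\bs\in\{\pm1\}^{n\times N}$ with rows $s_i$, let
$v(\bs)$ be the matrix with rows $v(s_i)$. Inner products of matrices are entrywise. For a law $\pi$
of $\bs$, let $\Obs(\pi)$ be the law of $(S_i,s_{i,S_i})_{i\le n}$, where the $S_i$ are i.i.d.\
copies of $S$, independent of $\bs$.

\begin{lemma}[Hiding]
\label{lem:hiding}
Let $v\colon\{\pm1\}^N\to\mathbb R^N$ have range $V$, and let
$\beta=\E\langle v(\sigma),\sigma\rangle>0$. Let $S$ be as in Lemma~\ref{lem:erasure}, with $\eta>0$
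and $80\sqrt\eta\,C_0W(V)\le\beta$. For every $\xi>0$ there are an integer $n$, a nonempty set
$\cK\subseteq\{\pm1\}^{n\times N}$ invariant under cyclic shifts of the columns, a law $\pi_0$ on
$\cK$ and a law $\pi_1$ on $\{\pm1\}^{n\times N}$ such that
\begin{enumerate}
\item[(i)] $\langle v(\bs),\bs-\bs'\rangle\ge n\beta/2$ for every $\bs$ in the support of $\pi_1$
and every $\bs'\in\cK$;
\item[(ii)] $\Obs(\pi_0)$ and $\Obs(\pi_1)$ are at total variation distance at most $\xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\beta>0$, the map $v$ is not constant. Apply Lemma~\ref{lem:partitions} to
$\tilde v=v(\sigma)$, and write $U_\ell=B_\ell(v(\sigma))$, $Y=(S,\sigma_S)$ and $h_0=0$. All limits
are for $n\to\infty$ with these objects fixed. Let $\pi_*$ be the uniform law on
$\{\pm1\}^{n\times N}$.

\emph{The code.} Take a rooted tree of depth $J$ in which each node of depth $\ell-1$ has
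$\lceil e^{n\eta(h_\ell-h_{\ell-1})}\rceil$ children. The number $\tau_\ell$ of nodes of depth
$\ell$ satisfies
\[
 e^{n\eta h_\ell}\le\tau_\ell\le2^\ell e^{n\eta h_\ell}.
\]
Mark each node of depth $\ell$ by a list $(B^1,\dots,B^n)$ of cells of $\mathcal B_\ell$. The root
has the mark $(V,\dots,V)$. Each child of a node with mark $(B^i)_i$ at depth $\ell-1$ draws its
$i$th cell from the law of $U_\ell$ given $U_{\ell-1}=B^i$, independently over children and over
$i$. The mark of a leaf is a list of singletons, which we regard as a matrix $\mathbf v$ with rows
$v_i\in V$.

Given the marks, let $\pi$ be the following law. Choose a leaf uniformly, and draw the rows $s_i$
independently from the law of $\sigma$ given $v(\sigma)=v_i$. Then $v(\bs)$ is the mark of the
chosen leaf. When the marks are also random, the $i$th cells along the chosen path together with
$s_i$ are, for $i\le n$, i.i.d.\ copies of $(U_1,\dots,U_J,\sigma)$. So the law of large numbers
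gives
\begin{equation}
 \E\,\pi\{\langle v(\bs),\bs\rangle<3n\beta/4\}\to0. \label{eq:typical}
\end{equation}

\emph{The code looks uniform after erasures.} For a node of depth $\ell$ with mark $(B^i)_i$, and an
observation $y=(y_1,\dots,y_n)$ in the support of $\Obs(\pi_*)$, define its likelihood ratio as
\[
 \prod_{i\le n}\frac{\Pr(Y=y_i\mid U_\ell=B^i)}{\Pr(Y=y_i)}.
\]
The density of $\Obs(\pi)$ with respect to $\Obs(\pi_*)$ is the average $\bar\Lambda(y)$ of these
ratios over the leaves.

Generate the marks, the chosen leaf and its observation $y$. Let $\Lambda_\ell$ be the ratio at $y$
of the depth-$\ell$ node on the chosen path, so that $\Lambda_0=1$. Condition on the chosen leaf,
the marks on its path and $y$. The marks off the path still follow the branching rule, since $y$
depends on the marks only through that of the chosen leaf. Consider a leaf whose last common
ancestor with the chosen one has depth $\ell$. By the tower property its ratio has conditional mean
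$\Lambda_\ell$. Such leaves make up a share of at most $1/\tau_\ell$ of all leaves. Jensen's
inequality therefore gives, for $0<\theta\le1$,
\[
 \E\,\mathrm{KL}\bigl(\Obs(\pi)\,\|\,\Obs(\pi_*)\bigr)=\E\log\bar\Lambda(y)
 \le\E\log\Bigl(1+\sum_{\ell=1}^J\frac{\Lambda_\ell}{\tau_\ell}\Bigr)
 \le\frac1\theta\sum_{\ell=1}^Je^{-n\theta\eta h_\ell}\,\E\Lambda_\ell^\theta .
\]
The last step uses $(1+\sum x_\ell)^\theta\le1+\sum x_\ell^\theta$. Now
$\E\Lambda_\ell^\theta=e^{n\varphi_\ell(\theta)}$, where $\varphi_\ell$ is the cumulant generating
function of a finitely valued random variable with mean $I(U_\ell;Y)$. By
Lemmas~\ref{lem:partitions} and~\ref{lem:erasure}, this mean is strictly less than $\eta h_\ell$.
For a small fixed $\theta$ we thus have $\varphi_\ell(\theta)<\theta\eta h_\ell$ for all $\ell$, and
the expected divergence tends to zero.

For each $n$, fix marks for which the divergence plus the probability in~\eqref{eq:typical} is at
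most its expectation. Both then tend to zero.

\emph{A uniform matrix correlates with no leaf.} Choose a point in each cell of each partition. This
turns the mark of every node into an $n\times N$ matrix. For a node of depth $\ell\ge1$, let
$\mathbf d$ be its matrix minus that of its parent. For $\bs'\sim\pi_*$ we have
$\E e^{\mu\langle\mathbf d,\bs'\rangle}\le e^{\mu^2\|\mathbf d\|^2/2}$. Markov's inequality with
$\mu=\sqrt\eta\,\lambda_\ell$ gives
\[
 \pi_*\Bigl\{\langle\mathbf d,\bs'\rangle>\sqrt\eta\Bigl(\frac{\lambda_\ell\|\mathbf d\|^2}2
 +\frac{2nh_\ell}{\lambda_\ell}\Bigr)\Bigr\}\le e^{-2n\eta h_\ell}.
\]
The union of these events over all nodes has probability at most
$\sum_{\ell=1}^J2^\ell e^{-n\eta h_\ell}\to0$. The inner product of $\bs'$ with the matrix of the
root is a sum of $n$ i.i.d.\ centred terms, so it is at most $2\sqrt\eta Mn$ with probability
tending to one.

Along the path to a leaf $\mathbf v$, the increment at depth $\ell$ satisfies
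$\|\mathbf d\|^2\le\sum_i(\diam B_{\ell-1}(v_i))^2$. Summing along the path and using
Lemma~\ref{lem:partitions}, we find that with probability tending to one
\begin{equation}
 \langle\mathbf v,\bs'\rangle\le\sqrt\eta\,n(2M+2M+16M)\le n\beta/4
 \qquad\text{for every leaf }\mathbf v. \label{eq:polar}
\end{equation}

\emph{The two priors.} Let $\cK$ be the set of matrices all of whose $N$ cyclic shifts
satisfy~\eqref{eq:polar}. It is shift invariant, and $\pi_*(\cK)\to1$ because $N$ is fixed. Let
$\pi_0$ be $\pi_*$ conditioned on $\cK$, and let $\pi_1$ be $\pi$ conditioned on
$\langle v(\bs),\bs\rangle\ge3n\beta/4$. Then (i) holds, since $v(\bs)$ is the mark of a leaf. Each
conditioning changes its law by $o(1)$ in total variation, and Pinsker's inequality gives (ii) for
large $n$.
\end{proof}

\subsection{The Lower Bound with a Universal Constant}

Let $b_N=NR_N(\cG;D^\circ)$, which is positive because $\pm1\in\cG$. The sequence $b_N$ is
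nondecreasing by Jensen's inequality, and it is subadditive. Hence $b_{N'}\le(1+N'/N)b_N$ for all
$N$ and $N'$.

\begin{lemma}[Gaussian width]
\label{lem:width}
For $x_1,\dots,x_N\in D^\circ$, every finite $V\subseteq\{(g(x_a))_a:g\in\cG\}$ has $W(V)\le6b_N$.
\end{lemma}

\begin{proof}
Write $\zeta_a=\sigma_a|\zeta_a|$ and condition on the moduli. Let $S_a$ be a sum of
$n_a=\lceil\zeta_a^2\rceil$ fresh signs, so that $|\zeta_a|\le\sqrt3\,\E|S_a|$
by~\eqref{eq:khintchine}. By~\eqref{eq:contraction}, Jensen's inequality and the symmetry of $S_a$,
\[
 \E_\sigma\max_v\sum_a\sigma_a|\zeta_a|v_a\le\sqrt3\,\E\max_v\sum_aS_av_a\le\sqrt3\,b_{N'},
 \qquad N'=\sum_an_a.
\]
The last step repeats the point $x_a$ exactly $n_a$ times. Since $\E N'\le2N$, we obtain
$W(V)\le3\sqrt3\,b_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}]
The upper bound follows from Theorem~\ref{thm:upper} and from the statistic $\underline L=0$. The
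term $\min\{1,\sqrt{\log(1/\alpha)/T}\}$ of the lower bound is Theorem~\ref{thm:every}(i), proved
independently below, for an event and its complement with equal weights. It remains to prove the
last sentence of the theorem, which for $\xi=\frac12$ gives the term $R_T(\cG;D^\circ)$.

\emph{Parameters.} Let $\kappa=\lceil(960C_0)^2\rceil$, $N=\kappa T$ and $\eta=1/\kappa$. Choose
points $x_a\in D^\circ$, $a\in\mathbb Z_N$, not necessarily distinct, and stakes $g_\sigma\in\cG$,
such that $v(\sigma)=(g_\sigma(x_a))_a$ has
$\beta=\E\langle v(\sigma),\sigma\rangle\ge b_N/2$. Let $S$ be the set of values of $T$ independent
uniform draws from $\mathbb Z_N$, so that $\Pr(a\in S)\le\eta$. By Lemma~\ref{lem:width},
$80\sqrt\eta\,C_0W(V)\le b_N/2\le\beta$. Take $n$, $\cK$, $\pi_0$ and $\pi_1$ from
Lemma~\ref{lem:hiding}.

\emph{The structure.} There are $nN$ \emph{main} questions $(i,a)$ of weight $1/(5nN)$ each, $n$
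\emph{witnesses} of weight $2/(5n)$ each, and one \emph{flag} of weight $2/5$. The worlds are of two
kinds.
\begin{itemize}
\item For each $y\in\{0,1\}^n$ there is an ordinary world. The flag is $0$, and witness $i$ and all
main questions $(i,a)$ have outcome $y_i$.
\item For each $\bs'\in\cK$ there is a special world. The flag is $1$, the witnesses are $0$, and
$(i,a)$ has outcome $z'_{ia}=(1+s'_{ia})/2$.
\end{itemize}

\emph{The laws.} For any $\bs\in\{\pm1\}^{n\times N}$, put $z_{ia}=(1+s_{ia})/2$ and define $p_{ia}$
by
\begin{equation}
 \tfrac34p_{ia}+\tfrac14z_{ia}=x_a. \label{eq:balance}
\end{equation}
Then $p_{ia}\in[0,1]$, because $x_a\in[\frac14,\frac34]$. The law $P^{\bs}$ on $D^m$ produces two
kinds of items.
\begin{itemize}
\item With probability $\frac34$ the item is ordinary. Independently for each $i$, draw $a_i$
uniformly from $\mathbb Z_N$, and then a bit $y_i$ with mean $p_{ia_i}$. Every main question of row
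$i$ is answered $x_{a_i}$, witness $i$ is answered $y_i$, and the flag is answered $0$.
\item With probability $\frac14$ the item is special. Draw $b$ uniformly from $\mathbb Z_N$.
Question $(i,a)$ is answered $x_{a+b}$, the witnesses $0$, and the flag $1$.
\end{itemize}

\emph{The samples are close.} Draw the indices $a_i$ for all $T$ items, including the special ones,
where they go unused. The sets $S_i$ of indices drawn in row $i$ are i.i.d.\ copies of $S$, and the
sample uses $\bs$ only through the entries $s_{i,S_i}$. It can therefore be simulated from
$(S_i,s_{i,S_i})_i$ by a kernel that does not depend on $\bs$. By Lemma~\ref{lem:hiding}(ii), the
laws of the sample under the priors $\pi_0$ and $\pi_1$ are within $\xi$.

\emph{Under $\pi_0$ nothing is refutable.} Let $\bs\in\cK$. Label an ordinary item by its world $y$.
Label a special item by the world of the shifted matrix $(s_{i,a+b})_{i,a}$, which lies in $\cK$.
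The witnesses and the flag then equal their outcomes. Question $(i,a)$ is answered $x_e$, where the
index $e$ is $a_i$ or $a+b$. This index is uniform and independent of the kind of item. Given $e$,
the outcome has mean $\frac34p_{ie}+\frac14z_{ie}=x_e$. So every answer is marginally calibrated,
and $\Lm(P^{\bs})=0$.

\emph{Under $\pi_1$ the bettor profits.} Let $\bs$ be in the support of $\pi_1$, and write
$v_{ia}=g_{s_i}(x_a)$. Stake $g_{s_i}$ on each main question of row $i$, and $\psi$ on the witnesses
and the flag. For $f,z\in\{0,1\}$ we have $\psi(f)(f-z)=|f-z|/2$. A world that contradicts the flag
therefore pays the bettor an extra $1/5$, while the profit on all main questions differs between any
two worlds by at most $1/5$. Likewise, contradicting witness $i$ pays $1/(5n)$, while the profit on
row $i$ changes by at most $1/(5n)$.

It follows that $y$ is a worst world for an ordinary item, and that some special world is worst for
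a special item. In the second case the minimum does not depend on $b$, because $\cK$ is shift
invariant. Thus
\[
 \E d_u(F)=\frac1{5nN}\Bigl\{\tfrac34\sum_{i,a}v_{ia}(x_a-p_{ia})
 +\tfrac14\min_{\bs'\in\cK}\sum_{i,a}v_{ia}(x_a-z'_{ia})\Bigr\}.
\]
By~\eqref{eq:balance}, $\frac34(x_a-p_{ia})=\frac14(z_{ia}-x_a)$. With Lemma~\ref{lem:hiding}(i),
\[
 L_{\cG}(P^{\bs})\ge\frac1{40nN}\min_{\bs'\in\cK}\langle v(\bs),\bs-\bs'\rangle
 \ge\frac{\beta}{80N}\ge\frac{b_T}{160\kappa T}=\frac{R_T(\cG;D^\circ)}{160\kappa}.\qedhere
\]
\end{proof}

\subsection{The Lower Bound for a Fixed Structure}

Let $x_1,\dots,x_{2K}\in D^\circ$ be $\gamma$-shattered, and let $0<\mu\le\frac1{16}$. For
$t\in[-1,1]^K$ put $t_{K+j}=-t_j$ and $A(t)=K^{-1}\sum_{j\le K}|t_j|$. Define a pair $(X,X')$ as
follows. Draw $a$ uniformly from $\{1,\dots,2K\}$ and set $X=x_a$. Independently choose one of three
cases, with probabilities $\mu$, $\mu$ and $1-2\mu$. In the first, $X'=\frac14$. In the second,
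$X'=\frac34$. In the third, $X'$ is a bit with mean
\[
 p_a=\frac{x_a-\mu(1+t_a)}{1-2\mu}\in\bigl[\tfrac17,\tfrac67\bigr].
\]
Since the $2K$ numbers $t_a$ sum to zero, $\E X'=\E X$.

\begin{lemma}[Embedding a pair]
\label{lem:pair}
For a constrained structure there are $c'_{\sS}>0$ and a map from pairs $(X,X')$ to bundles, both
depending only on $\sS$, such that the resulting law on $D^m$ has $\Lm=0$ if $A(t)\le\frac12$, and
always has $L_{\cG}\ge c'_{\sS}\gamma\mu\{A(t)-\frac12\}$.
\end{lemma}

\begin{proof}
\emph{An oblique edge.} The polytope $\operatorname{conv}\cZ$ has an edge whose endpoints differ in
at least two coordinates. To see this, recall that the edges at any vertex span the directions of
the polytope. If all edges were parallel to axes, every vertex would have an edge along every
nonconstant coordinate. Then $\cZ$ would be closed under flipping these coordinates, and so would be
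a product.

Call the edge $[z^0,z^1]$. Number the coordinates and endpoints so that $z^0_1=0$, $z^1_1=1$ and
$z_2^0\ne z_2^1$. Set
\[
 F_1=X,\qquad F_i=(1-X')z^0_i+X'z^1_i\quad(i\ge2).
\]
Then $F\in D^m$, and $\E F$ lies on the edge.

\emph{A calibrated labelling.} As $q_a$ ranges over $[(t_a)_+,\,1-(t_a)_-]$ for each $a$, the
average of the $q_a$ ranges over $[A/2,1-A/2]$. If $A\le\frac12$, choose them with average
$\frac14$. Then the numbers $q'_a=1+t_a-q_a$ lie in $[0,1]$ and have average $\frac34$. Let the bit
$y$ have mean $q_a$ in the first case and $q'_a$ in the second, and let $y=X'$ in the third. Then
$\E[y\mid X']=X'$ and $\E[y\mid a]=\mu(1+t_a)+(1-2\mu)p_a=x_a$. So $Z=z^y$ makes every answer
marginally calibrated.

\emph{Stakes on the edge.} Let $e_a\in\{\pm1\}$ satisfy $e_at_a=|t_a|$, and take $g\in\cG$ with
$g(x_a)=\gamma e_a/4$. In the world $z^y$, whichever of $z_2^0,z_2^1$ is $1$,
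\begin{equation}
 g(F_1)(F_1-z_1)+\gamma\psi(F_2)(F_2-z_2)
 =\frac\gamma4\bigl\{e_a(x_a-y)+4\psi(X')(X'-y)\bigr\}. \label{eq:edge}
\end{equation}
In the three cases, the minimum of the braces over $y\in\{0,1\}$ is $e_ax_a-\frac14$, then
$e_ax_a-e_a-\frac14$, and $e_a(x_a-X')$. Its expectation given $a$ is
\[
 e_a\{x_a-\mu-(1-2\mu)p_a\}-\mu/2=\mu\bigl(|t_a|-\tfrac12\bigr).
\]

\emph{Excluding the other worlds.} An edge is an exposed face. So there are $\phi\in[-1,1]^m$ and
$\rho>0$ such that $\sum_iw_i\phi_iz_i$ has the same value at $z^0$ and $z^1$, and is smaller by at
least $\rho$ at every other world. Let $\theta=\min\{w_1,w_2,\rho\}/4$. Stake the constant
$\phi_i/2$ on question $i$, and add $\theta g/w_1$ on question $1$ and $\theta\gamma\psi/w_2$ on
question $2$. These stakes lie in $\cG$ by convexity and symmetry.

Off the edge, the constant stakes earn at least $\rho/2$ more than on it. The added stakes earn
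$\theta$ times the left side of~\eqref{eq:edge}, and this varies between worlds by at most
$2\theta\le\rho/2$. Hence $z^0$ or $z^1$ is a worst world. The constant stakes earn the same amount
in both, and its mean is zero because $\E F$ is on the edge. Therefore
$\E d_u(F)=\theta\gamma\mu\{A(t)-\frac12\}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
(i) The functions $1$ and $\psi$ show that $\frac14$ and $\frac34$ are $\frac14$-shattered. Use
Lemma~\ref{lem:pair} with $K=1$ and $\mu=\frac1{16}$, and compare $t=\frac12$ with
$t=\frac12+\delta$, where $\delta=\frac12\min\{1,\sqrt{\log(1/\alpha)/T}\}$. The first law has
$\Lm=0$, and the second has $L_{\cG}\ge c'_{\sS}\delta/64$. The means $p_a$ differ by $\delta/14$,
so the divergence per item is at most $(\delta/14)^2/(6/49)=\delta^2/24$. By the Bretagnolle--Huber
inequality, the errors of any test add up to at least
$\frac12e^{-T\delta^2/24}\ge\frac12\alpha^{1/96}$. This exceeds $2\alpha$ for $\alpha\le\frac18$.

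(ii) By (i) we may assume that $k$ exceeds a large universal constant. Put
\[
 K=\lfloor k/2\rfloor,\qquad q=\lceil2\log k\rceil,\qquad\mu^2=\frac{Kq}{400T}.
\]
Then $Kq\le\frac32T$, so $\mu\le\frac1{16}$. There are two probability measures on $[-1,1]$ whose
moments agree up to order $q$ and whose first absolute moments differ by at least $c/q$
(\citealp{lepski1999}; \citealp[Lemma~1]{cai2011}). Let $\bar m$ be the midpoint of these two
absolute moments, and mix each measure equally with the point mass at $1-\bar m$. This gives
$\nu_0$ and $\nu_1$, still with matching moments, whose first absolute moments are $\frac12-\delta$
and $\frac12+\delta$ for some $\delta\ge c/q$.

Draw $t_1,\dots,t_K$ independently from $\nu_0$ or from $\nu_1$. By Chebyshev's inequality, outside
events of probability at most $1/(K\delta^2)$ each, we have $A(t)\le\frac12$ under the first prior
and $A(t)\ge\frac12+\frac\delta2$ under the second.

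To compare the samples, condition on the index $a$ and the case of every item. Their law does not
depend on $t$. Let $n_j$ count the bits with $a\in\{j,K+j\}$. These $K$ groups of bits are
independent under either prior. Relative to $t_j=0$, the likelihood ratio of group $j$ is
$\prod_{l\le n_j}(1+t_j\chi_l)$, where the $\chi_l$ are independent and centred under $t_j=0$. At
$t_j=0$ we have $p_a\in[\frac3{14},\frac{11}{14}]$, so
\[
 \E\chi_l^2=\frac{\mu^2}{(1-2\mu)^2p_a(1-p_a)}\le8\mu^2.
\]
Products of the $\chi_l$ over distinct subsets are orthogonal. Those of degree at most $q$ cancel
between the two priors, and the others have coefficients of modulus at most $2$ in the difference.
By the Cauchy--Schwarz inequality, the squared total variation distance for group $j$ is at most
$\sum_{r>q}\binom{n_j}r(8\mu^2)^r$. As $\E\binom{n_j}r\le(T/K)^r/r!$, its expectation is at most
\[
 \sum_{r>q}\frac{(q/50)^r}{r!}\le\sum_{r>q}(e/50)^r\le16^{-q}.
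\]
Summing over the groups, the two laws of the sample are within $K4^{-q}\le1/k$.

By Lemma~\ref{lem:pair}, any test of $\Lm=0$ against $L_{\cG}\ge c'_{\sS}\gamma\mu\delta/2$ has
errors adding up to at least $1-1/k-2/(K\delta^2)$. For large $k$ this is at least
$\frac12>2\alpha$. Finally, $\mu\delta\ge c\sqrt{k/(T\log k)}$.

(iii) We use the following form of Elton's theorem
\citep[Section~1 and Theorem~4.3]{mendelson2002}. Suppose that vectors $e_1,\dots,e_T$ in the unit
ball of a Banach space satisfy $\E\|\sum_l\sigma_le_l\|\ge\delta T$. Then there are
$\gamma\in(c\delta,1)$ and $I\subseteq\{1,\dots,T\}$ such that
\[
 \gamma\sqrt{|I|/T}\,\log^{2.1}(2/\gamma)\ge c\delta,\qquad
 \Bigl\|\sum_{l\in I}y_le_l\Bigr\|\ge\gamma\sum_{l\in I}|y_l|\quad\text{for all }y\in\mathbb R^I.
\]
Let $R=R_T(\cG;D^\circ)$, so that $R\ge1/\sqrt{3T}$ by~\eqref{eq:khintchine}. Apply the theorem with
$\delta=R/2$ to the evaluations $e_l=(g(x_l))_{g\in\cG}\in\ell^\infty(\cG)$ at suitable points
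$x_l\in D^\circ$. It gives $\gamma\sqrt{|I|/T}\ge cR/\log^{2.1}T$.

The convex set $\{(g(x_l))_{l\in I}:g\in\cG\}$ has support function at least $\gamma\|\cdot\|_1$.
Its closure thus contains $[-\gamma,\gamma]^I$, and the set itself contains the interior of this
cube. So the points $x_l$, $l\in I$, are $\gamma/2$-shattered. If $|I|\le1$, then
$R\le C\log^{2.1}T/\sqrt T$, and (i) suffices. Otherwise apply (ii) with
$k=\min\{|I|,\lfloor T/\log T\rfloor\}$. This $k$ satisfies $k\ge2$, $k\log k\le T$ and
$k\ge|I|/(2\log T)$. After decreasing $c_{\sS}$ we obtain
$\rad_T(\sS)\ge c_{\sS}R/\log^{3.1}T$, which implies (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
The three classes are admissible. In (b) and (c) the class consists of all Borel stakes, and
$L_{\cG}=\Lm$ by Theorem~\ref{thm:minimax}. In (a), $\lfloor H/2\rfloor+1$ points of
$[\frac14,\frac34]$ at spacing $1/H$ are $\frac12$-shattered. In (b), the $k/2+1$ points of
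$D^\circ$ are $1$-shattered. Lemma~\ref{lem:complexities} and Theorem~\ref{thm:optimal} now give (a)
and (b).

For (c), use Lemma~\ref{lem:pair} with $\gamma=1$, $\mu=\frac1{16}$ and $K=T^2$. Compare $t=0$ with
$t$ uniform on $\{\pm1\}^K$. The first law has $\Lm=0$, and every law of the second family has
$\Lm\ge c'_{\sS}/32$. With probability at least $\frac12$, no group $\{j,K+j\}$ is drawn twice. On
that event the two samples have the same law, since $p_a$ is affine in $t_a$ and $\E t_a=0$. Hence
$\rad_T(\sS)\ge c'_{\sS}/32$ for every $T$.
\end{proof}

\end{document}
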